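\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\setO}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}

\title{The Maximum Number of Fluctuation Sets in Tie-Free Populations of
Coordinating, Anticoordinating, and Imitating Individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A well-mixed population of \emph{conformists}, \emph{nonconformists}, and
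\emph{imitators} of the highest earner, who revise a binary choice one at a time,
need not settle. It may be trapped in a \emph{fluctuation set}, that is, a minimal
positively invariant set with more than one state. Le, Rajaee, and Ramazi found
necessary conditions on such sets. We determine how many of them can coexist. We
keep their assumption that every payoff matrix is held by some best-responder, and
we assume that no cooperation utility ties with a defection utility, which holds
for generic payoffs. First, we show that the number of cooperators ranges over
disjoint intervals in different fluctuation sets. Second, we show that any $f$
disjoint nondegenerate integer intervals can occur in this way, provided that they
stay at distance at least $2f$ from zero and from the population size. Third, we
find the exact maximum number of fluctuation sets with $b$ anticoordinating and
$b'$ coordinating payoff matrices. It is $b+b'+\min\{b,b'\}$, except that it is one
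less if $b\le1$ and $b'\ge1$, or if $b\ge4$ and $b'=0$. Finally, we show that the
maximum is attained by populations in which every fluctuation set is stochastically
stable.
\end{abstract}

\noindent\textbf{Key words.} Evolutionary game theory, heterogeneous population,
best-response, imitation, minimal invariant set, stochastic stability

\section{Introduction}
People who repeatedly face the same binary choice, such as buying or selling an
asset, do not all decide in the same way. A \emph{conformist} takes an action once
it is common enough, a \emph{nonconformist} takes it while it is rare enough, and an
\emph{imitator} copies whoever is doing best. When the three live together, their
choices may keep changing forever, and one population may be capable of several
different perpetual fluctuations. How many can there be? Can an observer who only
counts the choices tell which of them is taking place? And do occasional mistakes
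single out one of them?

Networks made up entirely of conformists, or entirely of nonconformists, reach an
equilibrium under asynchronous best responses \cite{RRC}. For well-mixed populations
containing both, Ramazi and Roohi \cite{RR} constructed a family of invariant sets
in which the state can oscillate. For populations of imitators alone, Fu and Ramazi
\cite{FR} showed that the range of the number of cooperators in a fluctuation ends
in two ``walls'' that no trajectory crosses from inside. The closest work to ours is
that of Le, Rajaee, and Ramazi \cite{LRR}, who introduced the model with all three
kinds of agents. They found all equilibria, observed that several non-singleton
minimal invariant sets can coexist, and enclosed each such set in an explicit larger
one that depends on its least and greatest numbers of cooperators. Their conditions
concern one set at a time, and they leave a full description open. More recently,
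Aghaeeyan and Ramazi \cite{AR} proved that the continuous-time limit of this model
always equilibrates, so that under uniformly random activation, large fluctuations
become improbable as the population grows. To our knowledge, none of these studies
determines how many minimal invariant sets a finite mixed population can have, or
whether two of them can run through the same numbers of cooperators.

When several long-run outcomes coexist, a standard way of choosing among them is to
let the agents err with a vanishing probability and to keep the
\emph{stochastically stable} outcomes \cite{Young}. In \cite{LRR}, this is studied
for populations with two payoff matrices, and an example shows that one fluctuation
and four equilibria can all be stochastically stable together.

We work in the model of \cite{LRR}, where each payoff matrix is held by at least one
best-responder, and we exclude ties between cooperation and defection utilities. Ties
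are nongeneric, but excluding them also excludes the mixed equilibria of \cite{LRR}.
We call a non-singleton minimal invariant set a \emph{fluctuation set}. After some
examples, we prove that every fluctuation set contains explicit states, called
\emph{anchors}, and that two fluctuation sets never share a value of the number of
cooperators (Theorem~\ref{thm:sep}). Conversely, any $f$ disjoint nondegenerate
integer intervals in $[2f,n-2f]$ are the ranges of the number of cooperators in the
fluctuation sets of some population of $n$ agents (Theorem~\ref{thm:real}). Next, we
prove our main result (Theorem~\ref{thm:max}): with $b$ anticoordinating and $b'$
coordinating payoff matrices, the largest possible number of fluctuation sets is
\begin{equation}\label{eq:fstar}
f^*(b,b')=
\begin{cases}
b+b'+\min\{b,b'\} & \text{if } b\ge2,\ b'\ge1,\\
b'+1 & \text{if } b=1,\ b'\ge1,\\
b'-1 & \text{if } b=0,\ b'\ge1,\\
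b & \text{if } 1\le b\le3,\ b'=0,\\
b-1 & \text{if } b\ge4,\ b'=0.
\end{cases}
\end{equation}
If equilibria are counted too, there are at most $b+2b'+1$ minimal invariant sets,
which is exact for $b\ge1$ and $b'\ge2$ (Proposition~\ref{prop:total}). Finally, we
show that $f^*(b,b')$ fluctuation sets can be stochastically stable at once
(Theorem~\ref{thm:ss}).

So under our two assumptions, the number of long-run outcomes is limited by the
number of payoff matrices, however large the population is. Moreover, a single count
of the cooperators identifies an ongoing fluctuation. Examples show that the latter
conclusion fails if either assumption is removed.

\section{Model}\label{sec:model}
Each of $n$ agents plays \emph{cooperation} ($C$) or \emph{defection} ($D$) against
the whole population, herself included. A \emph{state} is a profile
$\x\in\{C,D\}^n$, and its \emph{level} is its number of cooperators. Agents with the
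same $2\times2$ payoff matrix form a \emph{type}, and the types are $1,\ldots,p$. At
level $k$, an agent of type $i$ earns $C_i(k)$ if she cooperates and $D_i(k)$ if she
defects. These functions are affine in $k$, and we call them the \emph{cooperation
line} and the \emph{defection line} of the type. Any two affine functions come from
a payoff matrix, namely the one with entries $C_i(n)/n$, $C_i(0)/n$, $D_i(n)/n$, and
$D_i(0)/n$. We therefore specify a type by the pair $(C_i,D_i)$.

The two lines of a type have different slopes and meet at its \emph{temper}
$\tau_i$, which may lie outside $[0,n]$. The type is \emph{coordinating} if $C_i$ has
the greater slope and \emph{anticoordinating} otherwise. There are $b$
anticoordinating and $b'$ coordinating types, so $p=b+b'$. Type $i$ consists of
$n_i$ \emph{best-responders} and $m_i\ge0$ \emph{imitators}, and
$m=\sum_i m_i\ge1$.

At each time, one agent is activated. At level $k$, an activated best-responder of
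type $i$ plays $C$ if $C_i(k)>D_i(k)$ and $D$ if $C_i(k)<D_i(k)$. She is a
\emph{conformist} if her type is coordinating, and then she cooperates above her
temper. Otherwise she is a \emph{nonconformist} and cooperates below her temper. An
activated imitator adopts the strategy of the agents who currently earn the most. In
case of a tie between the strategies, the agent keeps her own. The first assumption
below is made in \cite{LRR}. The second extends the requirement of non-integer
tempers in \cite{LRR} to lines of different types.

\begin{assumption}\label{as:owner}
$n_i\ge1$ for every type $i$.
\end{assumption}

\begin{assumption}[No ties]\label{as:ties}
$C_i(k)\ne D_l(k)$ for all types $i,l$ and all $k\in\{0,\ldots,n\}$.
\end{assumption}

Both are in force everywhere except in Examples~\ref{ex:owner} and~\ref{ex:ties}. If
ties are instead resolved in favor of cooperation, as in \cite{AR}, then
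Assumption~\ref{as:ties} is no restriction: adding a small positive constant to all
cooperation lines removes the ties and leaves the dynamics unchanged.

A state $\y$ is \emph{reachable} from $\x$ if some finite sequence of activations
leads from $\x$ to $\y$. A nonempty set of states is (positively) \emph{invariant} if
no state outside it is reachable from it, and \emph{minimal} if no proper subset is
invariant. Every invariant set contains a minimal one. Different minimal invariant
sets are disjoint, and the states of each are reachable from one another. A state
that forms an invariant set by itself is an \emph{equilibrium}. Following \cite{FR},
we call the other minimal invariant sets \emph{fluctuation sets}. The levels in a
fluctuation set form an integer interval $[S,L]$ with $S<L$, its \emph{fluctuation
interval}. Also as in \cite{FR}, a line is \emph{active} at a state if some agent of
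its type plays its strategy.

Interchanging the names of the strategies replaces $k$ by $n-k$ and preserves both
assumptions and the kind of every agent. We refer to this as \emph{symmetry}. In our
constructions, we only arrange the strict inequalities between lines that are used.
A small generic change of the intercepts preserves these at the levels
$0,\ldots,n$, enforces Assumption~\ref{as:ties}, and makes the tempers distinct. We
make this change without further mention.

\section{Numerical examples}
\begin{example}[Four fluctuations from three payoff matrices]\label{ex:four}
Consider $12$ agents with $(n_1,n_2,n_3)=(1,1,6)$, four imitators of any of these
types, and the lines
\begin{align*}
C_1(k)&=21-6k, & C_2(k)&=9-2k, & C_3(k)&=4k-29,\\
D_1(k)&=0, & D_2(k)&=6k-46, & D_3(k)&=16-4k.
\end{align*}
Cooperators earn odd amounts and defectors even ones, so there are no ties. Types $1$
and $2$ are anticoordinating with tempers $3.5$ and $6.875$, and type $3$ is
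coordinating with temper $5.625$. Each row below describes a fluctuation set.
\begin{center}
\begin{tabular}{cclc}
\hline
Levels & Highest lines & Cooperating best-responders & Cooperating imitators\\
\hline
$2,3$ & $C_1,D_3$ & types $1$ and $2$ & $0,1$\\
$4,5$ & $C_2,D_1$ & type $2$ & $3,4$\\
$6,7$ & $D_1,D_1$ & type $3$, and type $2$ at level $7$ & $0,0$\\
$8,9$ & $C_3,D_2$ & type $3$ & $2,3$\\
\hline
\end{tabular}
\end{center}
In every row, a best-responder keeps the highest line active. In the third row, the
type-$2$ nonconformist switches forever, and in the others, the imitators do. By
\eqref{eq:fstar}, three payoff matrices cannot produce more than four fluctuation
sets.
\end{example}

The intervals in this example are disjoint. The next two examples show that this
depends on both assumptions.

\begin{example}[Without Assumption~\ref{as:owner}]\label{ex:owner}
Take two nonconformists of type $(3/2,\,k)$ and one imitator of type
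$(21/2,\,k+10)$. The imitator is always the highest earner, so she never switches.
For each of her two strategies, the nonconformists keep moving the level between $1$
and $2$. This gives two fluctuation sets with the interval $[1,2]$.
\end{example}

\begin{example}[Without Assumption~\ref{as:ties}]\label{ex:ties}
Let $n=2m+3$. Take one cooperating best-responder of type $(0,\,k-n-1/2)$ and one
defecting best-responder of type $(-k-1/2,\,0)$. Add $m+1$ best-responders and $m$
imitators of type $(-2n,\,k-m-3/2-2n)$. The first two agents never switch and always
tie for the highest utility, so no imitator ever switches. For every number of
cooperating imitators, there is a fluctuation set with the interval $[m+1,m+2]$.
Hence, three types give arbitrarily many fluctuation sets.
\end{example}

\section{Fluctuation intervals}\label{sec:intervals}
The level alone does not determine who can switch. In particular, the imitators'
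choice depends on which lines are active. Nevertheless, we show that at certain
levels, the population can be steered to a state that depends only on the level.

\subsection{Preferred strategies}
Among the $2p$ lines, active or not, those with the largest value at level $k$ all
belong to the same strategy, by Assumption~\ref{as:ties}. Fix one of them and call it
the \emph{top line} at $k$. The \emph{owners} of a line are the best-responders of its
type. We say that at level $k$, a best-responder \emph{prefers} her best response, and
an imitator \emph{prefers} the strategy of the top line. The owners of the top line
also prefer that strategy. Let $F(k)$ be the number of agents who prefer $C$ at level
$k$, and let
\[
G(k)=F(k)-k .
\]
Comparing $F(k)$ with $k$ goes back to Granovetter \cite{Gran}, and a continuous
counterpart for the present model is used in \cite{AR}. An agent is \emph{misplaced}
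at a state if she does not play the strategy that she prefers at its level. At every
state of level $k$,
\begin{equation}\label{eq:balance}
\#\{\text{misplaced defectors}\}-\#\{\text{misplaced cooperators}\}=G(k).
\end{equation}

\begin{lemma}\label{lem:move}
At every state, the following hold.
\begin{enumerate}
\item If the top line is active, then exactly the misplaced agents switch upon
activation.
\item If there is a misplaced defector (resp.\ cooperator), then some misplaced
defector (resp.\ cooperator) switches upon activation.
\item The state is an equilibrium if and only if no agent is misplaced.
\end{enumerate}
\end{lemma}
\begin{proof}
A best-responder switches if and only if she is misplaced. If the top line is active,
then the highest earners play its strategy, so the same is true of an imitator. This
proves Part 1.

For Part 2, by symmetry, consider defectors. We are done if a best-responder is a
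misplaced defector. Otherwise an imitator is one, so the top line is a cooperation
line. Its owners exist by Assumption~\ref{as:owner}, prefer $C$, and are not misplaced
defectors. So they cooperate, and Part 1 applies.

If no agent is misplaced, then the owners of the top line keep it active, and nobody
switches. Together with Part 2, this proves Part 3.
\end{proof}

Thus there is one equilibrium at each zero of $G$ and none elsewhere, which is the
tie-free case of the equilibrium theorem of \cite{LRR}. By \eqref{eq:balance}, at a
non-equilibrium state of level $k$, some misplaced defector can switch if
$G(k)\ge0$, and some misplaced cooperator can switch if $G(k)\le0$.

\begin{lemma}\label{lem:zero}
Let $0<k<n$ and $G(k-1)\ge G(k)=0\ge G(k+1)$. Then an equilibrium is reachable from
every state of level $k$.
\end{lemma}
\begin{proof}
Suppose that no equilibrium is reachable from some state of level $k$. Then all the
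switches requested below are available. Among the reachable states of level $k$, take
one with the fewest misplaced agents.

Let a misplaced defector switch, and then, at level $k+1$, let a misplaced cooperator
$u$ switch. If $u$ preferred $D$ at $k$, we would be back at level $k$ with two fewer
misplaced agents. So $u$ prefers $C$ at $k$ and $D$ at $k+1$, and the number of
misplaced agents is unchanged. Next, let a misplaced cooperator switch, and then, at
level $k-1$, let a misplaced defector $v$ switch. For the same reason, $v$ prefers $C$
at $k-1$ and $D$ at $k$, and the number is again unchanged. Now $u$ is a misplaced
defector and $v$ is a misplaced cooperator.

Since $u$ and $v$ prefer different strategies at $k$, one of them is a
best-responder, and her preferences show that she is a nonconformist. If it is $u$,
let a misplaced cooperator switch and then activate $u$, who cooperates at level
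$k-1$. If it is $v$, let a misplaced defector switch and then activate $v$, who
defects at level $k+1$. Either way, we return to level $k$ with fewer misplaced
agents, a contradiction.
\end{proof}

\subsection{Anchors}
Call a level $j<n$ a \emph{crossing} if $G(j)>0>G(j+1)$. Given a crossing $j$, let
$\A_{XY}$ be the set of agents who prefer $X$ at $j$ and $Y$ at $j+1$, for
$X,Y\in\{C,D\}$. All imitators lie in the same one of these four sets. The
best-responders in $\A_{CD}$ are the nonconformists with tempers in $(j,j+1)$, and
those in $\A_{DC}$ are the conformists with tempers in $(j,j+1)$. We call the agents
in $\A_{CD}$ \emph{floaters}. The inequalities $F(j+1)\le j<F(j)$ read
\begin{equation}\label{eq:classes}
|\A_{CC}|+|\A_{DC}|\le j<|\A_{CC}|+|\A_{CD}| .
\end{equation}

\begin{definition}
An \emph{anchor} of the crossing $j$ is a state of level $j$ at which all agents in
$\A_{CC}$ cooperate, all agents in $\A_{DD}\cup\A_{DC}$ defect, and, if the imitators
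are floaters, some owner of the top line at $j+1$ defects.
\end{definition}

Every crossing has an anchor. Indeed, $j-|\A_{CC}|$ floaters must cooperate, and by
\eqref{eq:classes}, this number is nonnegative and allows any one floater to defect.
Moreover, if the imitators are floaters, then the owners of the top line at $j+1$
belong to $\A_{DD}\cup\A_{CD}$.

\begin{lemma}\label{lem:anchor}
Let $j$ be a crossing, and let $\x$ be a state of level $j$ or $j+1$ at which all
conformists in $\A_{DC}$ defect. Then every anchor of $j$ is reachable from $\x$.
\end{lemma}
\begin{proof}
Fix an anchor $\y$. By a \emph{routine move}, we mean the switch of a misplaced
defector at level $j$ or of a misplaced cooperator at level $j+1$. By
Lemma~\ref{lem:move}, a routine move is always available at these levels, so we can
pass between them at will. Routine moves do not involve $\A_{DC}$, and they never take
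an agent in $\A_{CC}\cup\A_{DD}$ away from her strategy in $\y$. Activating the
best-responders in $\A_{CC}$ at level $j$ and those in $\A_{DD}$ at level $j+1$, we
may thus assume that all best-responders other than floaters agree with $\y$.

\emph{Case 1: the imitators are not floaters.} Then all floaters are nonconformists.
At either level, any cooperating floater and any defecting floater can \emph{exchange}
their strategies by two routine moves. So it suffices to bring the imitators, one by
one, to their strategy in $\y$, and to finish by exchanges at level $j$.

Suppose that the imitators are in $\A_{CC}$ and one of them defects. Go to level $j$.
At most $|\A_{CC}|-1+|\A_{DC}|<j$ non-floaters cooperate, so some floater cooperates.
The top line at $j$ is a cooperation line, and its owners are in $\A_{CC}$ or are
floaters. After at most one exchange, one of them cooperates. The imitator can then
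switch by a routine move.

Suppose that the imitators are in $\A_{DD}$ and one of them cooperates. Go to level
$j+1$. At most $j-|\A_{CC}|<|\A_{CD}|$ floaters cooperate, so some floater defects.
After at most one exchange, an owner of the top line at $j+1$ defects, and again the
imitator can switch by a routine move.

Suppose that the imitators are in $\A_{DC}$ and one of them cooperates. Go to level
$j$. The top line is a defection line, and its owners are in $\A_{DD}\cup\A_{DC}$, so
it is active. Let the imitator switch. By \eqref{eq:classes}, some floater defects.
She is a nonconformist with temper above $j$, so activating her restores level $j$.

\emph{Case 2: the imitators are floaters.} Then all non-floaters already agree with
$\y$. Let $v$ be an owner of the top line at $j+1$ who defects in $\y$, and let $u$ be
an owner of the top line at $j$. Possibly $u=v$. Go to level $j+1$, and return to
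level $j$ by a routine move, using $v$ if she cooperates. Now $v$ defects. It suffices
to show that at such a state, any defecting floater $g\ne v$ and any cooperating
floater $h$ can exchange their strategies, with no net change for anybody else.

If $g$ switches upon activation, activate $g$ and then $h$. Agent $h$ switches because
$v$ keeps the top line at $j+1$ active. Otherwise, $g$ is an imitator, and by
Assumption~\ref{as:ties}, all highest earners are defectors. The top line at $j$ is
then inactive, so $u$ defects. As $u$ prefers $C$ at $j$, she is a floater and a
nonconformist, and she differs from $g$ and $h$. If $h$ is a best-responder, activate
$u$ and then $h$, passing through level $j+1$. If $h$ is an imitator, activate $h$ and
then $u$, passing through level $j-1$. In both cases, both agents switch. We are back
at level $j$, and now $u$ keeps the top line active. Activate $g$, who cooperates, and
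then $u$, who defects. This completes the exchange.
\end{proof}

\subsection{Separation of the fluctuation sets}
The preceding lemmas combine as follows.

\begin{theorem}\label{thm:sep}
Under Assumptions~\ref{as:owner} and~\ref{as:ties}, let $\setO$ be a fluctuation set
with interval $[S,L]$.
\begin{enumerate}
\item There is a crossing $j$ with $S\le j<L$.
\item The set $\setO$ contains every anchor of every crossing in $[S,L]$. Hence, it
is the set of states reachable from any one of these anchors.
\item The interval of every other fluctuation set is disjoint from $[S,L]$.
\end{enumerate}
\end{theorem}
\begin{proof}
At a state of $\setO$ of level $S$, nobody switches to $D$. By Lemma~\ref{lem:move},
there is no misplaced cooperator, but there is a misplaced agent. So $G(S)>0$, and by
symmetry, $G(L)<0$.

We claim that whenever $S\le k<k'\le L$ and $G(k)>0>G(k')$, there is a crossing $j$
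with $k\le j<k'$. Let $j$ be the last level in $[k,k']$ with $G(j)>0$. If $j$ is not a
crossing, then $G(j+1)=0$, so $j+1<k'$ and $G(j+2)\le0$. By Lemma~\ref{lem:zero}, an
equilibrium is reachable from the states of $\setO$ of level $j+1$, which is
impossible. This proves the claim and Part 1.

For Part 2, let $j\in[S,L]$ be a crossing. Start from a state of $\setO$ of level $S$.
No cooperator is misplaced there, so all conformists with tempers above $j$ defect;
this observation is from \cite{LRR}. Follow a path in $\setO$ until it first reaches
level $j$. None of those conformists has switched, so Lemma~\ref{lem:anchor} applies.

For Part 3, suppose that the interval $[S',L']$ of a fluctuation set $\setO'$ meets
$[S,L]$. Put $k=\max\{S,S'\}$ and $k'=\min\{L,L'\}$. Then $k\le k'$ and
$G(k)>0>G(k')$, so $k<k'$. By the claim, the intervals share a crossing. By Part 2,
the sets share an anchor, and therefore $\setO=\setO'$.
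\end{proof}

\begin{remark}
One may instead record only the numbers of cooperating best-responders and imitators
of each type, as in \cite[Section 7]{LRR} and \cite{AR}. The minimal invariant sets
of those dynamics are the images of ours. Different minimal invariant sets have
different sets of levels, by Theorem~\ref{thm:sep} and Lemma~\ref{lem:move}, so their
images differ. All our counts are thus the same in both descriptions.
\end{remark}

At some crossings, the fluctuation set can be written down in full. Call a crossing
$j$ \emph{simple} if $(j,j+1)$ contains no temper, or if it contains no conformist's
temper and the same line is top at $j$ and $j+1$. Let $\Z_j$ be the set of states of
level $j$ or $j+1$ at which all agents in $\A_{CC}$ cooperate and all agents in
$\A_{DD}$ defect.

\begin{lemma}\label{lem:simple}
If $j$ is a simple crossing, then $\A_{DC}$ is empty and $\Z_j$ is a fluctuation set
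with interval $[j,j+1]$.
\end{lemma}
\begin{proof}
If $(j,j+1)$ contains no temper, then the floaters, who exist by \eqref{eq:classes},
are the imitators. In the other case, the imitators and the owners of the top line
prefer the same strategy at both levels. So in both cases, $\A_{DC}$ is empty, and the
owners of the top lines at $j$ and $j+1$ lie in $\A_{CC}\cup\A_{DD}$. Hence, the top
line is active at every state of $\Z_j$. By Lemma~\ref{lem:move}, the agents who can
switch are exactly the defecting floaters at level $j$ and the cooperating floaters at
level $j+1$. Thus $\Z_j$ is invariant, and its states are reachable from one another.
It has states at both levels by \eqref{eq:classes}.
\end{proof}

\subsection{Prescribing the intervals}
Away from the levels $0$ and $n$, disjointness is the only general restriction on the
fluctuation intervals.

\begin{theorem}\label{thm:real}
Let $2f\le S_1<L_1<S_2<\cdots<S_f<L_f\le n-2f$ be integers, where $f\ge1$. There is a
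population of $n$ agents, satisfying Assumptions~\ref{as:owner} and~\ref{as:ties},
with no conformists and at most $3f$ types, whose minimal invariant sets are exactly
$f$ fluctuation sets with the intervals $[S_t,L_t]$.
\end{theorem}
\begin{proof}
Put $S_{f+1}=n+1$. Take a convex piecewise affine function whose pieces, from left to
right, are $P_1,W_1,Q_1,\ldots,P_f,W_f,Q_f$, with breakpoints at half-integers chosen
as follows. The line $P_t$ is the highest at $S_t$, and $P_1$ also at all lower
levels. The line $W_t$ is the highest on $[S_t+1,L_t-1]$, and it is omitted if
$L_t=S_t+1$. The line $Q_t$ is the highest on $[L_t,S_{t+1}-1]$.

Create one anticoordinating type with a single best-responder for each piece. Use
$P_t$ as a cooperation line and $Q_t$ as a defection line, each paired with a line of
suitable slope that lies below all the pieces on $[0,n]$. For $W_t$, use the type
$\bigl(W_t(k)-\eta(k-S_t-\tfrac12),\,W_t(k)\bigr)$ with a small $\eta>0$, and call its
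best-responder $w_t$. The remaining $m\ge n-3f$ agents are imitators of the type of
$Q_1$.

At the levels $k\le S_1$ and $k=S_t$, the imitators prefer $C$, and
$F(k)\ge m+f\ge n-2f>k$. At all other levels, they prefer $D$, and $F(k)\le2f<k$. So
there is no equilibrium, and the crossings are $S_1,\ldots,S_f$. By
Theorem~\ref{thm:sep}, there are at most $f$ fluctuation sets.

The preferences of the best-responders other than $w_t$ are constant on $[S_t,L_t]$.
Let $\Y_t$ be the set of states with levels in $[S_t,L_t]$ at which none of them is
misplaced. It contains the anchors of $S_t$. In $\Y_t$, the lines $P_t$ and $Q_t$ are
active, so nobody switches to $D$ at level $S_t$ or to $C$ at level $L_t$. Hence,
$\Y_t$ is invariant and contains a fluctuation set, which contains the anchors of
$S_t$.

It remains to reach level $L_t$ from an anchor when $L_t>S_t+1$. Agent $w_t$ defects
at the anchor, and we let her switch. As she is the only agent of her type, $W_t$
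becomes inactive. Since $\eta$ is small, she is now the highest earner at all levels in
$[S_t+1,L_t-1]$. So defecting imitators can switch until the level is $L_t$, and there
are enough of them because $m+f\ge L_t$.
\end{proof}

\section{Number of fluctuation sets}\label{sec:count}
By Theorem~\ref{thm:sep}, many fluctuation sets require $F$ to fall and rise many
times. We first bound the number of these changes and then construct populations that
meet the bounds.

\subsection{Upper bounds}
Consider a population with $f\ge1$ fluctuation sets $\setO_1,\ldots,\setO_f$, listed
by increasing level. Choose a crossing $j_t$ such that $j_t$ and $j_t+1$ lie in the
interval of $\setO_t$. Then $j_t+1<j_{t+1}$. Call the $f$ intervals $(j_t,j_t+1)$
\emph{falling gaps} and the $f-1$ intervals $(j_t+1,j_{t+1})$ \emph{rising gaps}. Since
$F(j_t+1)\le j_t<F(j_t)$ for all $t$, the function $F$ decreases across each falling
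gap and increases across each rising gap.

Let $d$ be the number of falling gaps across which the imitators' preference changes
from $C$ to $D$, and let $e$ be the number of rising gaps across which it changes from
$D$ to $C$. Every other falling gap contains a nonconformist's temper, and every other
rising gap contains a conformist's temper. Hence,
\begin{equation}\label{eq:de}
f\le d+b\qquad\text{and}\qquad f-1\le e+b' .
\end{equation}
The slope of the top line is nondecreasing in the level, and it increases strictly
between two levels whose top lines belong to different strategies. So along any
increasing sequence of levels at which the imitators' preference alternates, the top
lines are all different. Such a sequence has at most $2p$ terms.

\begin{lemma}\label{lem:upper}
$f\le p+\min\{b,b'\}$.
\end{lemma}
\begin{proof}
The ends of the gaps counted by $d$ form an alternating sequence, so $d\le p$.
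Likewise $e\le p$. By \eqref{eq:de}, it suffices to exclude $e=p$. In that case, there
is an alternating sequence of $2p$ levels in $[j_1+1,j_f]$ that starts with $D$, and
every line is top at one of them. Each type thus has $C_i>D_i$ at one of these levels
and $C_i<D_i$ at another, so all tempers exceed $j_1+1$. The first falling gap then
contains no temper, so the imitators prefer $C$ at $j_1$. Adding $j_1$ gives an
alternating sequence with $2p+1$ terms, a contradiction.
\end{proof}

\begin{lemma}\label{lem:fewanti}
If $b=0$, then $f\le b'-1$. If $b=1$, then $f\le b'+1$.
\end{lemma}
\begin{proof}
If $d\le p-1$, both bounds follow from \eqref{eq:de}. So let $d=p$. Then every line is
top at some level, and in the order of increasing slope, the lines
$\varphi_1,\ldots,\varphi_{2p}$ are alternately cooperation and defection lines. The
types of $\varphi_1$ and of $\varphi_{2p}$ are anticoordinating. So $b=1$, and these
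two lines form one type. In every other type, the defection line has the smaller slope.
This forces $\varphi_3$ to be paired with $\varphi_2$, then $\varphi_5$ with
$\varphi_4$, and so on.

Consider a rising gap $(k,k')$ counted by $e$. Its top lines are $\varphi_{2s}$ at $k$
and $\varphi_r$ at $k'$, with $r\ge2s+1$. By the monotonicity of the slopes,
$\varphi_{2s+1}$ is top at some level not exceeding $k'$. It lies above $\varphi_{2s}$
there, and hence at $k'$, whereas it lies below $\varphi_{2s}$ at $k$. So the gap
contains the temper of the coordinating type $(\varphi_{2s+1},\varphi_{2s})$. Thus
every rising gap contains a conformist's temper, and $f-1\le b'$.
\end{proof}

The last exception in \eqref{eq:fstar} has a different cause. Without conformists, $b$
crossings are possible, but a top line may become inactive and let the imitators carry
the population from one crossing to the next.

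\begin{lemma}\label{lem:noconf}
If $b'=0$ and $b\ge4$, then $f\le b-1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:upper}, we must exclude $f=b$. In that case, $e=f-1$. So the top line
at $j_t+1$ is a defection line $Q_t$ for $t<f$, and the top line at $j_t$ is a
cooperation line $P_t$ for $t>1$. The slopes of $Q_1,P_2,Q_2,\ldots,Q_{f-1},P_f$
increase strictly.

Fix $t<f$. The $t$ types of $Q_1,\ldots,Q_t$ have tempers below $j_t+1$, and the $f-t$
types of $P_{t+1},\ldots,P_f$ have tempers above $j_{t+1}$. These two groups therefore
partition the $f$ types. Comparing the partitions for consecutive $t$, we can number
the types so that
\[
Q_t=D_t\ \text{ and }\ \tau_t<j_t+1\quad(t<f),\qquad
P_t=C_t\ \text{ and }\ \tau_t>j_t\quad(t>1).
\]
Let $N_t=\sum_{i>t}n_i$, and let $1<t<f$. At the crossing $j_t$, the floaters are the
imitators and the best-responders of type $t$, and $|\A_{CC}|=N_t$. We claim that
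\begin{equation}\label{eq:leak1}
j_t-N_t>m-m_t .
\end{equation}
Otherwise, there is an anchor of $j_t$ whose $j_t-N_t$ cooperating floaters are all
imitators of types other than $t$. It belongs to $\setO_t$. Starting there, activate
the cooperating imitators one after another. The lines $D_1,\ldots,D_t$ stay active,
and $C_t$ stays inactive. At every level $k$ with $j_{t-1}+1<k\le j_t$, we have
$C_i(k)<D_i(k)$ for $i<t$. For $i>t$, we have $C_i(k)<D_t(k)$, because $C_i$ has the
greater slope and lies below $D_t$ at $j_t+1$. So each activated imitator defects.
Since $N_t\le F(j_{t-1}+1)\le j_{t-1}$, there are enough of them to reach level
$j_{t-1}+1$. This level lies in the interval of $\setO_{t-1}$, contradicting
Theorem~\ref{thm:sep}. Hence, \eqref{eq:leak1} holds.

The left side of \eqref{eq:leak1} is the number of cooperating floaters at level $j_t$
in $\Z_{j_t}$. By symmetry, the same bound holds for the number of defecting floaters
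at level $j_t+1$:
\begin{equation}\label{eq:leak2}
N_{t-1}+m-j_t-1>m-m_t .
\end{equation}
As $f\ge4$, we may add \eqref{eq:leak1} for $t=2$ to \eqref{eq:leak2} for $t=3$. This
gives $j_2-j_3-1>m-m_2-m_3\ge0$, contradicting $j_2<j_3$.
\end{proof}

\subsection{Extremal populations}
We first arrange the lines as functions of an auxiliary variable $z$, and only then
choose the numbers of agents.

\begin{definition}
Consider a collection of types with non-integer tempers, such that at each integer
$z$, the highest lines belong to one strategy. Declare some of the types, possibly
none, to be \emph{major}. Let $H(z)$ be the number of major types with
$C_i(z)>D_i(z)$, plus one if the top line at $z$ is a cooperation line. The collection
is a \emph{design of order $f\ge1$} if, for some integer $h$, the following hold at
integers $z$:
\begin{enumerate}
\item $H(z)=h+1$ for $z\le1$ and for odd $z\in[1,2f]$;
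\item $H(z)=h$ for $z\ge2f$ and for even $z\in[1,2f]$;
\item for odd $z\in[1,2f]$, either $(z,z+1)$ contains no temper, or it contains no
temper of a coordinating type and one line is strictly the highest at both ends.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:design}
Given a design of order $f$, there is a population with the same $b$ and $b'$ whose
minimal invariant sets are exactly $f$ fluctuation sets. They sit at simple crossings,
and their intervals fill $2f$ consecutive levels.
\end{lemma}
\begin{proof}
Take an even $M>4(f+p)$. Give each major type $M$ best-responders and each other type
two, and add $M$ imitators of any of the types. Put $z=k-k_0$, where
$k_0=(h+\frac12)M$. Since $H(1)=h+1$, we have $n\ge(h+1)M>k_0+2f$. At every level,
\[
0\le G(k)-\bigl[M\bigl(H(z)-h-\tfrac12\bigr)-z\bigr]\le2p .
\]
Where $H(z)=h+1$, we have $z<2f$, so $G(k)>M/2-2f>0$. Where $H(z)=h$, we have $z>0$, so
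$G(k)<2p-M/2<0$. Hence, there is no equilibrium, and the crossings are
$k_0+1,k_0+3,\ldots,k_0+2f-1$. They are simple by the third condition. Now apply
Lemma~\ref{lem:simple} and Theorem~\ref{thm:sep}.
\end{proof}

Our designs start from the tangents of a parabola,
\[
\ell_s(z)=2sz-s^2=z^2-(z-s)^2,\qquad s\in\mathbb{Z}.
\]
Among any of these lines, the highest at $z$ are those whose index is nearest to $z$,
and $\ell_s$ meets $\ell_{s'}$ at $(s+s')/2$. We use $\ell_s$ as a cooperation line for
odd $s$ and as a defection line for even $s$.

\begin{lemma}\label{lem:main}
If $b\ge2$ and $b'\ge1$, there is a design of order $b+b'+\min\{b,b'\}$.
\end{lemma}
\begin{proof}
Let $q=\min\{b,b'\}$ and $r=\max\{b,b'\}$, and start with $\ell_1,\ldots,\ell_{2r}$.
For $i=1,\ldots,r-q$, form the anticoordinating type $(\ell_{2i-1},\ell_{2i+2})$ if
$b\ge b'$, and the coordinating type $(\ell_{2i+1},\ell_{2i})$ if $b<b'$. These types
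are not major, and their tempers are $2i+\frac12$. There remain $q$ unused cooperation
lines $U_1,\ldots,U_q$ and $q$ unused defection lines $V_1,\ldots,V_q$. We can number
them so that $V_1\ne\ell_{2r}$. Indeed, if $b\ge b'$, then $\ell_2$ is unused and
$r\ge2$, and if $b<b'$, then $q=b\ge2$.

For $t=1,\ldots,q$, we add two lines and two major types. Put $y=2r+4(t-1)$. At the
start of step $t$, the most recent line $Q$, initially $\ell_{2r}$, is a defection line
that lies strictly above all the others on $[y,\infty)$. Moreover, $V_t\ne Q$.

Let $P$ be the line with
\[
P(y+\tfrac12)=V_t(y+\tfrac12),\qquad P(y+2)=Q(y+2)-\eta .
\]
The difference $P-Q$ has a fixed negative value at $y+\frac12$. So for small $\eta>0$,
it is negative on $(-\infty,y+2]$ and positive on $[y+3,\infty)$. For small $\eta$, the
line $P$ also exceeds $U_t$ and $V_t$ at $y+2$. In particular, $(P,V_t)$ is a
coordinating type with temper $y+\frac12$.

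By continuity, there is $\theta\in(y+1,y+2)$ with $P(\theta)>U_t(\theta)$. Let $Q'$ be
the line with
\[
Q'(\theta)=U_t(\theta),\qquad Q'(y+\tfrac72)=P(y+\tfrac72).
\]
Then $Q'$ lies below $P$ to the left of $y+\frac72$ and above it to the right. At
$y+\frac72$, we have $Q'=P>Q>U_t$, so $(U_t,Q')$ is an anticoordinating type with
temper $\theta$. Declare both new types major.

This step does not change the top line at any integer $z\le y+2$. The top lines at
$y,y+1,\ldots,y+4$ are $Q,Q,Q,P,Q'$, and $Q'$ lies strictly above all the others on
$[y+4,\infty)$, as the next step requires.

After $q$ steps, there are $b$ anticoordinating and $b'$ coordinating types. All major
tempers exceed $2r$. So for $z\le2r$, we have $H(z)=q+1$ if $z\le1$ or $z$ is odd, and
$H(z)=q$ otherwise. Across the four unit intervals from $y$ to $y+4$, the function $H$
goes up at the coordinating temper, down at the anticoordinating temper, up as $P$
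becomes top, and down as $Q'$ becomes top. It equals $q$ from $2r+4q$ on. Among the
intervals $(z,z+1)$ with odd $z$, only the intervals $(y+1,y+2)$ contain a temper. That
temper is anticoordinating, and $Q$ is the highest line at both ends. So we have a
design of order $r+2q=b+b'+q$.
\end{proof}

\begin{lemma}\label{lem:side}
There is a design of order $b'+1$ if $b=1$ and $b'\ge1$, and one of order $b-1$ if
$b\ge2$ and $b'=0$.
\end{lemma}
\begin{proof}
In both designs, no type is major and $h=0$.

For the first, take the coordinating types $(\ell_{2i+1},\ell_{2i})$,
$i=1,\ldots,p-1$. Add the type $(\ell_1,Q)$, where $Q$ meets $\ell_1$ at $2p-\frac32$
and $\ell_{2p-1}$ at $2p-\frac12$. As $p\ge2$, the line $\ell_1$ lies below
$\ell_{2p-1}$ at $2p-\frac32$, so $Q$ has a greater slope than $\ell_{2p-1}$. Hence,
the added type is anticoordinating, and the top lines at $1,\ldots,2p$ are
$\ell_1,\ldots,\ell_{2p-1},Q$.

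For the second, take the anticoordinating types $(\ell_{2i-1},\ell_{2i+2})$,
$i=0,\ldots,b-1$. The top lines at $1,\ldots,2b-2$ are $\ell_1,\ldots,\ell_{2b-2}$.

In both cases, cooperation lines are top to the left of the listed integers, and
defection lines are top to their right. Every temper is an even integer plus
$\frac12$, so the third condition holds as well.
\end{proof}

\begin{lemma}\label{lem:small}
There is a population with $b'-1$ fluctuation sets if $b=0$ and $b'\ge2$, and one with
$b$ fluctuation sets if $1\le b\le3$ and $b'=0$.
\end{lemma}
\begin{proof}
For the first, let $z=k$, and take the types $(\ell_{2i+1},\ell_{2i})$,
$i=0,\ldots,p-1$, with one best-responder each. Add $p-1$ imitators, so that $n=2p-1$.
The top line at $k$ is $\ell_k$, which gives $G(2i)=-i$ and $G(2i+1)=p-1-i$. So the
equilibria are at levels $0$ and $n$, and the crossings are $1,3,\ldots,n-2$. All $p-1$
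of them are simple.

For the second, let $z=k-2b+3$, and take the types $(\ell_{2i-1},\ell_{2i})$,
$i=1,\ldots,b$, with two best-responders each. Add $1$, $3$, or $7$ imitators for
$b=1$, $2$, or $3$, respectively. If $b=3$, let them all be of type $2$. We have
$F(k)=n$ for $z\le1$ and $F(k)=0$ for $z\ge2b$. In between, $F(3)=2$ and $F(4)=5$ if
$b=2$, and $F(5),\ldots,F(8)$ equal $4,11,2,9$ if $b=3$. So there is no equilibrium,
and the crossings are $j_i=2(b+i-2)$, $i=1,\ldots,b$.

At $j_i$, the set $\A_{DC}$ is empty, both top lines are of type $i$, and the floaters
are the imitators and the two best-responders of type $i$. In $\Z_{j_i}$, the number of
cooperating floaters is $4(i-1)$ at the lower level and one more at the upper level. We
check that $\Z_{j_i}$ is invariant, so that it contains a fluctuation set. For $i=1$,
no floater cooperates at the lower level, so the level cannot fall. At the upper level,
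one of the two owners defects, so the top line is active and the level cannot rise. For
$i=b\ge2$, there are $4(b-1)+1$ floaters, and the symmetric argument applies. For $b=3$
and $i=2$, all nine floaters are of type $2$, and four or five of them cooperate, so
both top lines are always active.
\end{proof}

\subsection{Summary of the results}
Lemmas~\ref{lem:upper} to~\ref{lem:noconf} give the upper bound in the following
theorem, and Lemmas~\ref{lem:design} to~\ref{lem:small} give the lower bound. For
$(b,b')=(0,1)$, no construction is needed.

\begin{theorem}\label{thm:max}
Let $b+b'\ge1$. Over all populations, of any size, that have $b$ anticoordinating and
$b'$ coordinating types and satisfy Assumptions~\ref{as:owner} and~\ref{as:ties}, the
maximum number of fluctuation sets is the number $f^*(b,b')$ in \eqref{eq:fstar}.
\end{theorem}

For instance, a tie-free binary-type population in the sense of \cite{LRR} has
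$b=b'=1$, and hence at most two fluctuation sets. The theorem also measures the effect
of imitation. The proof of Theorem~\ref{thm:sep} remains valid without imitators, and
then \eqref{eq:de} holds with $d=e=0$, giving at most $\min\{b,b'+1\}$ fluctuation
sets. So for $b=b'\ge2$, there are at most $b$ without imitators, and there can be $3b$
with them. The same method counts all long-run outcomes.

\begin{proposition}\label{prop:total}
Under Assumptions~\ref{as:owner} and~\ref{as:ties}, there are at most $b+2b'+1$ minimal
invariant sets. The bound is attained whenever $b\ge1$ and $b'\ge2$.
\end{proposition}
\begin{proof}
Mark the level of each equilibrium, and mark one pair $\{j,j+1\}$, with $j$ a crossing,
in each fluctuation interval. The marks are disjoint. If one mark ends at $k$ and the
next begins at $k'$, then $F(k)\le k<k'\le F(k')$. So $(k,k')$ contains a conformist's
temper, which happens at most $b'$ times, or the imitators' preference changes from $D$
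to $C$ across it, which happens at most $p$ times. Hence, there are at most $p+b'+1$
marks.

For the construction, let $z=k-b-\frac12$ and $\lambda_s(z)=2^sz-4^s$,
$s=1,\ldots,2p$. Two such lines meet at $z=2^s+2^{s'}$, so different meeting points lie
between different pairs of consecutive levels. The lines are top in the order of their
indices. Take the anticoordinating types $(\lambda_{2i},\lambda_{2(i+b')-1})$,
$i=1,\ldots,b$, and the coordinating types $(\lambda_{2(i+b)},\lambda_{2i-1})$,
$i=1,\ldots,b'$. In each type, the indices differ by at least $3$. If the larger is
$s$, then the temper lies strictly inside the stretch where $\lambda_{s-1}$ is top. For
a coordinating type, $\lambda_{s-1}$ is a defection line.

Let $B(k)$ be the number of best-responders who prefer $C$ at $k$. Give each
anticoordinating type one best-responder, so that $B(b)=b$. Go through the coordinating
types by increasing temper, and choose their sizes so that $B(k)=k$ at the first level
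above each temper. Since $B$ increases only at these tempers, the sizes are positive,
and $B(k)<k$ at all other levels above $b$. The imitators prefer $D$ at level $b$ and
at the $b'$ chosen levels, which gives $b'+1$ equilibria. Now take $m$ larger than the
values of $k$ at all meeting points. The state where exactly the imitators and the
conformists cooperate is one more equilibrium. Each of the $p-1$ changes of the top
line from $\lambda_{2i}$ to $\lambda_{2i+1}$ gives a simple crossing. The total is
$p+b'+1$.
\end{proof}

\section{Stochastic stability}\label{sec:ss}
We now perturb the dynamics as in \cite{LRR}. At each time, the activated agent is
drawn independently from a fixed distribution that gives every agent a positive
probability. With probability $\varepsilon$, she makes a \emph{mistake} and plays the
opposite of what her rule prescribes. For $0<\varepsilon<1$, the resulting Markov chain
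has a unique stationary distribution. A set is \emph{stochastically stable} if the
stationary probability of each of its states has a positive limit as
$\varepsilon\to0$.

Let $\Omega_1,\ldots,\Omega_s$ be the minimal invariant sets. Give the edge
$\Omega_t\to\Omega_{t'}$ a \emph{cost} equal to the least number of mistakes on a path
from $\Omega_t$ to $\Omega_{t'}$. Let $\gamma(\Omega_t)$ be the least total cost of a
spanning tree on $\Omega_1,\ldots,\Omega_s$ that is directed towards $\Omega_t$. By
Young's theorem \cite[Theorem 4]{Young}, $\Omega_t$ is stochastically stable if and
only if it minimizes $\gamma$.

\begin{theorem}\label{thm:ss}
Let $b+b'\ge1$. There is a population with $b$ anticoordinating and $b'$ coordinating
types, satisfying Assumptions~\ref{as:owner} and~\ref{as:ties}, that has $f^*(b,b')$
stochastically stable fluctuation sets.
\end{theorem}
\begin{proof}
We may assume that $f^*(b,b')\ge1$. Take the extremal population from
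Lemma~\ref{lem:design} or Lemma~\ref{lem:small}, and list its minimal invariant sets by
increasing level. In each of these populations, the lowest level of $\Omega_{t+1}$ is
one above the highest level of $\Omega_t$. Moreover, each $\Omega_t$ is reachable
without mistakes from every state at one of its levels. For a fluctuation set, this
follows from Lemma~\ref{lem:anchor} and Theorem~\ref{thm:sep}, because its interval is
$[j,j+1]$ for a crossing $j$ with empty $\A_{DC}$. The equilibria, if any, are at levels
$0$ and $n$, where there is no other state.

At the highest level of $\Omega_t$, $t<s$, one mistake by a defector raises the level
by one. So the edge $\Omega_t\to\Omega_{t+1}$ has cost $1$, and similarly so does
$\Omega_{t+1}\to\Omega_t$. These edges form a tree of cost $s-1$ directed towards any
given $\Omega_t$. No tree costs less, since leaving an invariant set takes a mistake.
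Hence, $\gamma$ is constant, and all minimal invariant sets are stochastically stable.
\end{proof}

\section{Concluding Remarks}
We have considered mixed populations without ties in which every payoff matrix is held
by a best-responder. Their fluctuation sets are ordered along the number of
cooperators, and each is generated by an explicit anchor. The best-responders are the
reason: whenever the imitators cannot follow the top line because it is inactive, an
owner of that line can make the move instead. Given this order, the largest number of
fluctuation sets is $f^*(b,b')$, and restricting attention to the stochastically stable
ones does not lower this maximum.

These results do not give the explicit description of every minimal invariant set that
is sought in \cite{LRR}. At a simple crossing, the fluctuation set is known completely.
For other crossings, we have no general formula for how far the population can travel
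from an anchor, or for whether it can always return. We also leave open the exact count
when ties are allowed but never occur at two consecutive levels. That class includes
populations with mixed equilibria and excludes Example~\ref{ex:ties}.

\end{document}
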